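# ON THE REMOVAL OF CONSTRAINTS WITHOUT FALSE MINIMA

Claude

*Autonomous unpublished manuscript*

Morrison [1] reduced minimization under equality constraints to a sequence of unconstrained problems, and Grzegórski and Popławska [2] admitted inequalities by writing them as $g_i(x)=l_i^2$. In general this reduction is exact only in the limit, and it requires global minima of the auxiliary functions. We ask when a single substitution $x=\varphi(y)$, independent of the objective, can remove the constraints without creating any false local minimum.

For a closed connected semialgebraic set $S\subset R^n$ with interior points we give the complete answer (Theorem 5). A rational substitution of this kind exists if and only if the interior is dense and, near each point of $S$, interior points can be joined through the interior by short polynomial paths of uniformly bounded degree. If $S$ is compact and this condition fails, then not even an analytic substitution exists. Among such sets, the condition holds for the convex ones and under the Mangasarian–Fromovitz qualification. It is purely topological in the plane, but it fails for a certain topological ball in $R^3$. The construction uses slack variables and a sum of squared residuals, as in [2], but this sum serves as the time along a path in $S$ instead of being added to the objective.

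Substitutions such as $x=y^2$ and $x=\sin^2y$ were used for simple constraints by Box [3]. Levin, Kileel and Boumal [4] characterized the *maps* which create no false minima, and asked what can prevent a *set* from having one; we answer the analytic form of this question for the compact sets above. Gamboa's problem of describing the rational images of $R^N$ disregards local minima. So do the known representations of convex polyhedra by rational maps [5] and Fernando's characterization of the images of semialgebraic analytic maps [6], which is the closest earlier result.

**1.** Let $S\subset R^n$ be a closed semialgebraic set, i.e. a finite union of sets $\{g_1\ge0,\dots,g_m\ge0\}$ with polynomial $g_i$. Throughout, $S$ is connected and its interior $U$ is not empty. We may suppose that $0\in U$ and $S\ne R^n$.

PROBLEM 1 (the constrained minimum). Find the local minima of a continuous function $f$ on $S$.

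A *substitution* is a continuous map $\varphi$ of $R^N$, or of another manifold without boundary, onto $S$.

PROBLEM 2 (the unconstrained minimum). Find the local minima of $f\circ\varphi$.

We call $\varphi$ *exact* if, for every continuous $f$, a point $y$ solves Problem 2 precisely when $\varphi(y)$ solves Problem 1. We call it *rational* if it is defined on $R^N$ by quotients of polynomials whose denominators have no real zeros.

THEOREM 1 ([4]). *A substitution is exact if and only if it is an open map onto $S$.*

Proof. Sufficiency is clear. If the image of a compact neighbourhood $C$ of $y$ is not a neighbourhood of $\varphi(y)$ in $S$, take $f=-\operatorname{dist}(\cdot,\varphi(C))$. Then $y$ solves Problem 2, while $\varphi(y)$ does not solve Problem 1, q.e.d.

Paths are parametrized by $[0,1]$, and $B(x,\varepsilon)$ denotes an open ball. Our criterion is the following property.

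(P) *$U$ is dense in $S$, and there is an integer $D$ such that, for every $x\in S$ and $\varepsilon>0$, there is an $\eta>0$ for which any two points of $U\cap B(x,\eta)$ are joined in $U\cap B(x,\varepsilon)$ by a polynomial path of degree at most $D$.*

We denote by (P′) the weaker property in which a chain of at most $D$ such paths is allowed. It implies that $U$ is connected, because the finitely many components of $U$ then have disjoint closures which cover $S$.

We write $d(x)=\operatorname{dist}(x,R^n\setminus U)$ and $\langle z\rangle=2+|z|^2$. *Nash* means semialgebraic and analytic; a Nash manifold may be disconnected. We use freely quantifier elimination, semialgebraic choice, Nash cell decomposition and the semialgebraic Sard theorem [7]. We also need three facts, the first two from [7, Section 2.6].

(F1) For a semialgebraic function $F(c,t)$ there is an integer $\mu$, independent of $c$, such that $t^\mu\le F(c,t)\le t^{-\mu}$ for small $t>0$ whenever $F(c,t)>0$ for small $t>0$. Applied to infima over compact balls, this gives locally uniform estimates with a single exponent.

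(F2) A semialgebraic function on $R^N$ which is bounded on bounded sets is bounded by a power of $\langle z\rangle$. If $F,G$ are continuous semialgebraic functions on a closed set and $G=0$ wherever $F=0$, then $|G|^m\le\langle z\rangle^{m'}|F|$ for some positive integers $m,m'$.

(F3) (Hironaka [8].) Let $V$ be the set of real points of a smooth affine variety defined over $R$, and let finitely many polynomials be given. Then $V$ is open and dense in a compact Nash manifold $\bar V$ to which these polynomials extend as Nash maps into the projective line. Moreover, $V=\{u_1\cdots u_j\ne0\}$ in suitable local Nash coordinates of $\bar V$.

**2.** We first show that (P) is necessary.

THEOREM 2. *Let $\psi$ be an exact analytic substitution, defined on an analytic manifold $M$. If $\psi$ is a Nash map, or if $S$ is compact, then $S$ has property* (P).

Proof. Let $h\ne0$ be a polynomial vanishing on $\partial S$. A component of $M$ on which $h\circ\psi\not\equiv0$ is mapped into $\bar U$. Any other component has an image which is open in $S$ and lies in $\{h=0\}$, so this image misses $\bar U$. Hence $\bar U$ is open in $S$. Therefore $S=\bar U$, and components of the second kind do not occur.

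There is a $\mu_0$ such that every $x\in S$ has a preimage at which $h\circ\psi$ vanishes to order at most $\mu_0$. If $S$ is compact, this holds because $S$ is the image of a compact set. If $\psi$ is Nash, the sets where the order exceeds $k$ have empty intersection and are the zero sets of an increasing sequence of ideals in the noetherian ring of Nash functions [7, Section 8.7]. So one of them is empty.

Fix $x\in\partial S$ and such a preimage, with order $\mu\le\mu_0$. Restrict $\psi$ to a small coordinate ball in $R^N$ centred at this preimage. The dimension theory of bounded subanalytic sets [9] then applies.

*All fibres of $\psi$ have dimension at most $N-n$.* Indeed, the points with larger fibres form a set of dimension less than $n$. Any $x_1\in S$ is the limit of a subanalytic arc in $U\setminus\{x_1\}$ avoiding this set. The preimage $A$ of the arc has dimension at most $N-n+1$. By openness $\psi^{-1}(x_1)\subset\bar A\setminus A$, which proves the claim.

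Outside a closed semialgebraic set $Z\subset\partial S$ of dimension at most $n-2$, the set $S$ is a smooth manifold with boundary. By the claim, $\dim\psi^{-1}(Z)\le N-2$.

Take a sequence of pairs $x',x''\in U$ tending to $x$; we omit the index. It suffices to join the pairs of a subsequence by polynomial paths in $U$ which have degree at most $4\mu+1$ and tend to $x$. By openness the pairs have preimages $y',y''$ of norm at most $\eta$, where $0<\eta\to0$. Put
$$y(s)=(1-s)y'+sy''+s(1-s)w,\qquad\gamma(s)=\psi(y(s)).$$
The vectors $w$ for which $\gamma$ meets $Z$ form a set of dimension less than $N$. Choose $w$ outside it so that $y(1/2)/\eta$ tends to a point where the lowest homogeneous part of $h\circ\psi$ is not zero.

Along a subsequence, $\eta^{-\mu}h(\gamma(s))$ converges locally uniformly in the complex plane to a non-zero polynomial of degree at most $2\mu$. By Hurwitz's theorem there are $c>0$ and monic real polynomials $p$, of degree at most $2\mu$ and with bounded roots, such that
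$$|h(\gamma(s))|\ge c\,\eta^\mu|p(s)|\qquad(0\le s\le1).$$
Let $\tilde\gamma$ be the Hermite interpolation polynomial of $\gamma$ at the roots of $s^{2\mu+1}(1-s)p(s)$. Its degree is at most $4\mu+1$. The maps $\gamma$ are holomorphic and uniformly bounded on discs of radius $c'\eta^{-1/2}$. Hence Hermite's remainder formula gives, on $[0,1]$,
$$|\tilde\gamma-\gamma|=O(\eta^{\mu+1})\,|p|=O(\eta)\,|h(\gamma)|=O(\eta)\,d(\gamma).$$
Thus $\tilde\gamma$ joins $x'$ to $x''$ and lies in $U$, except at no more than $2\mu$ times $s_i$, when it touches $\partial S\setminus Z$. Take a polynomial $v$ of degree at most $2\mu+1$ which vanishes at $0$ and $1$ and equals the inner normal at each $s_i$. Adding a small positive multiple of $v$ to $\tilde\gamma$ gives the required path, q.e.d.

EXAMPLE. The compact set
$$S=\{0\le x_3\le1,\quad0\le2x_1\le x_3,\quad2\,|x_1^3+x_2^3-x_3^3|\le x_3^4\}$$
is homeomorphic to a pyramid with apex at the origin (which here is a boundary point). *It has no exact analytic substitution.*

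Otherwise (P) would give polynomial paths $\gamma_r$ in $U$, of bounded degree and tending to the origin as $r\to0$, which join the points $r(a,\sqrt[3]{1-a^3},1)$ with $a=1/8$ and $a=1/4$. Their coefficients can be chosen semialgebraic in $r$, and hence analytic at $r=0$ once $r$ is replaced by a power. Finitely many blowings-up of points make the map $(r,s)\mapsto[\gamma_r(s)]$ into the complex projective plane holomorphic. Its limit values as $r\to0$ therefore lie on the images of finitely many projective lines. These values include infinitely many points of the cubic $x_1^3+x_2^3=x_3^3$. This is impossible, because the cubic has genus one.

**3.** The construction rests on three lemmas. The first replaces a Nash manifold by a regular system of equations.

LEMMA 1. *Let $F$ be a Nash map of a Nash manifold $P$ into $R^k$. There are a polynomial map $q\colon R^N\to R^c$ and a Nash local diffeomorphism $\pi$ of $V=q^{-1}(0)$ onto $P$ such that $F\circ\pi$ consists of the first $k$ coordinates and the Jacobian of $q$ has rank $c$ at every complex zero of $q$. If the first $j$ components of $F$ form a submersion, this Jacobian may be taken with respect to the last $N-j$ variables only.*

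Proof. By the Artin–Mazur theorem [7, Theorem 8.4.4], each component of $P$ may be regarded as an open semialgebraic subset of a non-singular algebraic set on which $F$ is given by coordinates. By [7, Theorem 2.7.2], $P$ is then covered by finitely many open pieces
$$\{q^{(i)}=0,\ h_1>0,\dots,h_r>0\},$$
on which the Jacobian of $q^{(i)}$ has full row rank. Replace each inequality $h>0$ by an equation $l^2h=1$ with a new slack variable $l$. Add variables constrained to vanish, so that all the systems have the same size. Join them by the equations
$$\prod_i(\tau-i)=0,\qquad\sum_i\chi_i(\tau)\,q^{(i)}=0,$$
where the $\chi_i$ are the Lagrange interpolation polynomials. The Jacobian $J$ in question has full row rank at the real zeros. One more variable $l$ and the equation $l\det(JJ^T)=1$ secure this at the complex zeros, q.e.d.

We call $q$ a *presentation* of $(P,F)$. The next lemma is a form of the Newton–Kantorovich theorem.

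LEMMA 2. *Let $q(z,\zeta)$ be a polynomial map whose Jacobian $J$ with respect to $z$ has full row rank at all complex zeros. There are an integer $a$ and polynomial maps $\mathcal N_k(z,\zeta)$, $k\ge0$, equal to $z$ where $q=0$, with the following property. If*
$$\varepsilon=\langle z,\zeta\rangle^a|q(z,\zeta)|\le1/2,$$
*then there is a $z_*$ such that $q(z_*,\zeta)=0$, $|z-z_*|\le\varepsilon$ and $|\mathcal N_k(z,\zeta)-z_*|\le\varepsilon^{2^k}$ for all $k$.*

Proof. The maximal minors of $J$ and the components of $q$ generate the unit ideal. By Cramer's rule there is a polynomial matrix $W$ with $JW\equiv I$ modulo the ideal $(q)$. Put $\mathcal N=z-Wq$, and let $\mathcal N_k$ be its $k$-th iterate with $\zeta$ fixed. By Taylor's formula the components of $q\circ\mathcal N$ lie in $(q)^2$. Hence, for a suitable $a$ and $C=\langle z,\zeta\rangle^{a-1}$,
$$|\mathcal N(z')-z'|\le C|q(z')|,\qquad|q(\mathcal N(z'))|\le C|q(z')|^2\qquad\text{when }|z'-z|\le1.$$
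The numbers $e_k=C|q(\mathcal N_k(z))|$ bound the successive steps, and $e_0\le\varepsilon/2$, $e_{k+1}\le e_k^2$. So the iterates stay in this ball and converge to the required $z_*$, q.e.d.

Let $\kappa(y)=y/(1-|y|^2)$. This is a Nash diffeomorphism of the open unit ball onto $R^n$. The last lemma is a uniform version of the approximation of paths with prescribed jets (cf. [10]).

LEMMA 3. *If $U$ is connected and dense in $S$, there is a $D_1$ such that every $x\in S$ admits a polynomial path $b$ in the open unit ball, of degree at most $D_1$, with $\kappa(b(0))=x$, $b(1)=0$ and $\kappa(b(s))\in U$ for $0<s\le1$.*

Proof. Take a presentation $V$ of $U'=\kappa^{-1}(U)$ with $F$ the identity, and apply (F3). Being bounded, $F$ extends to a Nash map of $\bar V$ onto the closure of $U'$. Cover $\bar V$ by finitely many coordinate boxes $C=[0,1]^j\times[-1,1]^{n-j}$ in which $V=\{u_1\cdots u_j\ne0\}$. For $u\in C$ put
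$$\beta_u(s)=F\big((1-2s)u+2s(1,\dots,1)\big)\qquad(0\le s\le1/2),$$
and continue on $[1/2,1]$ by a fixed semialgebraic path in $U'$ ending at $0$. By (F2), $\operatorname{dist}(\beta_u(s),R^n\setminus U')\ge cs^\mu$ with $c>0$.

Write $\beta_u=T_u+s^\mu R_u$, where $T_u$ is the Taylor polynomial at $0$ of degree less than $\mu$. Then $R_u(s)$ is continuous on $C\times[0,1]$. Its Bernstein polynomial in $s$, of a large degree independent of $u$, differs from it by less than $c$ and agrees with it at $s=1$. Substituting this polynomial for $R_u$ gives the required paths, q.e.d.

**4.** We now construct an exact substitution, first on a Nash manifold and then on $R^N$.

Let $\psi\colon M\to S$ be a Nash map. A *collar* of $\psi$ is a Nash map $H(y,t)$, defined near $M\times\{0\}$, such that $H(y,0)=\psi(y)$ and $H(y,t)\in U$ for small $t>0$, locally uniformly in $y$.

By (F1), $d(H)\ge t^\mu$ for small $t>0$, locally uniformly. So $H$ may be replaced by its Taylor polynomial of degree $\mu$ in $t$. We may then replace $H$ by $H(y,\tau t)$, and $M$ by the interior of
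$$\{(y,\tau):\ \tau>0,\ H(y,t)\in U\text{ for }0<t\le\tau\},$$
which projects onto $M$. The resulting *normalized* collar is polynomial in $t$ and lies in $U$ for all $0<t\le1$.

THEOREM 3. *If $S$ has property* (P′), *then it has an exact Nash substitution with a collar.*

Proof. The inclusion of $U$ is open and has the collar $H(y,t)=y$. Suppose that $\psi\colon M\to S$ is an open Nash map with a normalized collar $H$, that $\psi(M)\supset U$, and that the closed set $Y=S\setminus\psi(M)$ has dimension $e\ge0$. Up to a set of smaller dimension, $Y$ is a finite union of Nash manifolds $T$, each open in $Y$ and having a Nash diffeomorphism $\xi$ onto an open subset of $R^e$.

For each $T$ we shall construct an open Nash map into $S$, with a collar, whose image contains $T$ up to a set of dimension less than $e$. We add these maps to $\psi$ as a disjoint union, multiplying by Euclidean spaces to equalize dimensions. This lowers $\dim Y$, and the theorem follows by induction.

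We may thus delete from $T$ closed semialgebraic sets of smaller dimension. By Lemma 3 and semialgebraic choice, we may assume that there is a Nash map $\alpha$ near $T\times[0,1]$ with $\alpha(x,0)=x$ and $\alpha(x,t)\in U$ for $0<t\le1$. By (F1), we may assume that $\eta=\varepsilon^{\mu_1}$ is admissible in (P′) for $x\in T$ and $\varepsilon<\varepsilon_0(x)$, where $\varepsilon_0$ is continuous and positive. We also take $D\ge\deg_tH$.

*Step 1. A manifold of paths.* Consider the tuples $(y,x,\tau,\sigma,\gamma_1,\dots,\gamma_D)$, where $y\in M$, $x\in T$, $\tau,\sigma\in(0,1)$, and the $\gamma_i$ are polynomial paths in $U$ of degree at most $D$. With $\gamma_0(s)=H(y,\tau s)$, we require that
$$\gamma_i(0)=\gamma_{i-1}(1)\quad(1\le i\le D),\qquad\gamma_D(1)=\alpha(x,\sigma).$$
Let $\Theta$ be the vector formed by $\sigma$ and all the coefficients of $\gamma_0-x,\dots,\gamma_D-x$, and put $\theta=|\Theta|^2>0$. The tuples with
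$$\theta^{\mu_1}<\operatorname{dist}(\psi(y),Y)$$
form a Nash manifold $A$, which is open in the product of $M\times T$ and a Euclidean space. Let $V$ be a presentation of $(A,(x,\Theta))$. We regard $x,\Theta,\gamma_i$ and $\psi$ as functions of $z\in V$. The map $\psi\colon V\to S$ is open.

Let $x'\in S\setminus Y$ be close to $x_0\in T$, and put $r=\operatorname{dist}(x',Y)$. A nearest point $x\in Y$ belongs to $T$. Choose $y$ with $\psi(y)=x'$, and very small $\tau,\sigma$. By (P′), the points $\gamma_0(1)$ and $\alpha(x,\sigma)$ are joined by a chain in $B(x,(2r)^{1/\mu_1})$. Then $\theta^{\mu_1}=O(r^2)$, and so $x'\in\psi(V)$.

By openness, $\lambda(x')=\min\{\langle z\rangle:z\in V,\ \psi(z)=x'\}$ is locally bounded on $\psi(V)$. Apply (F1) to its supremum over the compact sets
$$\{x'\in S:\ |x'-x_0|\le\varrho,\ \operatorname{dist}(x',Y)\ge t\}.$$
We obtain $\lambda(x')\le r^{-\mu_2}$ near $x_0$, with $\mu_2$ independent of $x_0$. Hence every $x'\in S\setminus Y$ near $x_0$ has a preimage in
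$$V_0=\{z\in V:\ \theta^{\mu_1\mu_2}\langle z\rangle\le1\}.$$

*Step 2. Compactification.* Apply (F3) to $x$, $\Theta$ and $\theta^{\mu_1\mu_2}\langle z\rangle$. Let $E$ be the compact set of limit points of $V_0$ in $\bar V\setminus V$. Near $E$ the function $\theta^{\mu_1\mu_2}\langle z\rangle$ is bounded, whereas $\langle z\rangle\to\infty$ at every point of $\bar V\setminus V$. Therefore, near $E$, the map $\Theta$ is finite and Nash, and it vanishes on $\bar V\setminus V$.

Choose finitely many charts $u\in(-6,6)^\ell$ in which this holds and $V=\{u_1\cdots u_j\ne0\}$, and whose cubes $(-1,1)^\ell$ cover $E$. Include all the charts obtained from them by permuting $u_1,\dots,u_j$ and changing their signs. For $p=(p_i,p_i')_{2\le i\le\ell}\in(-2,2)^{2\ell-2}$ and $|r|<1$, define the point $u(p,r)$ by
$$u_1=r,\qquad u_i=p_i^2+r(1+p_i'/4)\quad(2\le i\le j),\qquad u_i=p_i\quad(i>j).$$
For $r>0$ this is a submersion into $V$. Hence

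(1) the map $(p,r)\mapsto\psi(u(p,r))\in S$ is open for $r>0$.

Since $T$ is open in the closed set $Y$, the set $x^{-1}(T)$ is open in $\bar V$. Write $x(p)=x(u(p,0))$. Remove from $T$ the closure of the critical values of these maps into $T$, and call the rest $T'$. By Sard's theorem $\dim(T\setminus T')<e$.

Let $P$ be the disjoint union, over the charts, of the sets $\{p:x(p)\in T'\}$, and let $P_0$ be its part in the cubes $(-1,1)^{2\ell-2}$. Then $x\colon P\to T'$ is a submersion. The part of $P_0$ over a compact subset of $T'$ is relatively compact in $P$. Moreover,

(2) if points $x'_\nu\in S\setminus Y$ tend to $x_0\in T'$, then along a subsequence $x'_\nu=\psi(u(p_\nu,r_\nu))$, where $0<r_\nu\to0$, $p_\nu\to p\in P_0$ and $x(p)=x_0$.

Indeed, take preimages $z_\nu\in V_0$. We have $\theta(z_\nu)\to0$, so $x(z_\nu)\to x_0$ and a subsequence of $z_\nu$ converges to a point of $E$. In one of the charts, a further subsequence converges inside the small cube and satisfies $0<u_1\le u_i$ for $i\le j$. Take $r=u_1$, $p_i=\sqrt{u_i-u_1}$ for $2\le i\le j$, $p_i=u_i$ for $i>j$, and $p_i'=0$.

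*Step 3. Wedges.* Borrowing a term from the theory of arcs [11], we call a Nash map $\Gamma(p,\delta,t)$, defined near $P\times\{(0,0)\}$, a *wedge* if $\Gamma(p,0,0)=x(p)$ and $\Gamma\in U$ for small $\delta\ge0$, $t>0$. Here and below all estimates are locally uniform in $p$, which we sometimes omit.

For $0\le i\le D$ let $\Gamma_i$ be the value of $\gamma_i\big(t/(\delta+t)\big)$ at the point $u(p,(\delta+t)^D)$. This map is analytic, because the coefficients of $\gamma_i-x$ at $u(p,r)$ are divisible by $r$. Let $\Gamma_{D+1}$ be the value of $\alpha(x,\sigma+t)$ at $u(p,\delta^D)$. All these maps are wedges, those with $i\ge1$ remain wedges when $\delta$ and $t$ are interchanged, and
$$\Gamma_i(0,t)=\Gamma_{i+1}(t,0).$$

Suppose that $\Gamma'$ is a wedge, that $\Gamma''$ is a wedge in both orders of the variables, and that $\Gamma'(0,t)=\Gamma''(t,0)$. By (F1) there is a $\mu$ with $d(\Gamma')\ge t^\mu$ and $d(\Gamma'')\ge\delta^\mu$. Put $m=2\mu+1$ and
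$$\Gamma(\delta,t)=\Gamma'(\delta^m,\delta t)+\Gamma''(\delta t,t^m)-\Gamma'(0,\delta t).$$
If $\delta\ge t>0$, then $\Gamma$ differs by $O(t^m)$ from the first term, at which $d\ge t^{2\mu}$. If $t\ge\delta>0$, it differs by $O(\delta^m)$ from the second term, at which $d\ge\delta^{2\mu}$. Finally, $\Gamma(\delta,0)=\Gamma'(\delta^m,0)$ and $\Gamma(0,t)=\Gamma''(0,t^m)$. Thus $\Gamma$ is a wedge.

Join $\Gamma_0,\dots,\Gamma_{D+1}$ successively in this way, each time replacing $\delta$ in the next wedge by the appropriate power. We obtain a wedge $\Gamma$ and positive integers $i_1,i_2$ with
$$\Gamma(p,\delta,0)=\psi(u(p,\delta^{i_1}))\quad(\delta>0),\qquad\Gamma(p,0,t)=\bar\alpha(x(p),t),\tag{3}$$
where $\bar\alpha(x,t)=\alpha(x,t^{i_2})$. Choose $\mu$ anew so that $d(\Gamma)\ge t^\mu$ and $d(\bar\alpha)\ge t^\mu$ for small $\delta\ge0$, $t>0$, locally uniformly.

*Step 4. The new map.* Write $\Gamma=\bar\alpha(x(p),t)+\delta G(p,\delta,t)$. Let $g(p,\delta)$ be the coefficient vector of the Taylor polynomial of $G$ of degree $\mu$ in $t$. It is Nash on an open semialgebraic neighbourhood $P_1$ of $P_0\times\{0\}$ in $P_0\times(-1,1)$, which we take so small that the first identity in (3) holds there.

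Let $q(z,\xi,\delta)$ be a presentation of $P_1$ with $F=(\xi(x(p)),\delta,g)$. Since $(\xi(x(p)),\delta)$ is a submersion, we can apply Lemma 2 with the parameter $\zeta=(\xi,\delta)$. Denote by $g[z](t)$ the polynomial whose coefficients are the coordinates of $z$ corresponding to $g$. If $x$ ranges over a compact subset of $T'$ and $\delta\ge0$, $t>0$ are small, then
$$d\big(\bar\alpha(x,t)+\delta\,g[z_*](t)\big)\ge t^\mu/2\qquad\text{whenever }q(z_*,\xi(x),\delta)=0,\tag{4}$$
because the corresponding points $p$ stay in a compact subset of $P$.

Choose integers $k,L,L'$, in this order, with
$$2^{k-1}\ge3(\mu+1),\qquad L>\max(2\deg q,\,4a),\qquad L'>\deg\mathcal N_k+3L(\mu+1).$$
The new variables are $x\in T'$, $v=(v_0,v')$, $w$ and $b$. Here $v_0\in R$, $b\in R^n$, and $v',w$ have the dimension of $z$. Put
$$\rho=|v|^2,\qquad z=w+v'/\rho,\qquad\delta=\rho^{L'},\qquad Q=\rho^L|q(z,\xi(x),\delta)|^2,\qquad s=Q+t,$$
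$$H^*(x,v,w,b,t)=\bar\alpha(x,s)+\delta\,g[\mathcal N_k(z,\xi(x),\delta)](s)+s^{\mu+1}b.$$
Both $Q$ and $\delta\mathcal N_k$ are polynomials in $\xi(x),v,w$ which vanish at $v=0$. Hence $H^*$ is Nash near $T'\times\{0\}$.

Let $x$ range over a compact set, let $v,w,b$ and $t\ge0$ be small, and let $s>0$. We claim that $H^*$ lies within $O(s^{\mu+1})$ of a point at which $d\ge s^\mu/2$, so that $H^*\in U$. For $v=0$ this is clear. For $v\ne0$ we have $\langle z,\xi(x),\delta\rangle\le\rho^{-2}$, and there are two cases.

If $|q|\le\rho^L$, then $Q\ge|q|^3$, and $\varepsilon\le|q|^{1/2}$ in Lemma 2. Thus $|\mathcal N_k-z_*|\le|q|^{2^{k-1}}\le s^{\mu+1}$, and the claim follows from (4).

If $|q|>\rho^L$, then $Q\ge\rho^{3L}$. Thus $\delta\mathcal N_k=O(s^{\mu+1})$, and the claim follows from $d(\bar\alpha(x,s))\ge s^\mu$.

Put $\psi^*=H^*|_{t=0}$. If $Q=0$, then either $v=0$ and $\psi^*=x$, or $q=0$ and $\psi^*=\Gamma(p,\delta,0)\in S$, where $(p,\delta)=\pi(z,\xi(x),\delta)$. Consequently $\psi^*$ maps an open semialgebraic neighbourhood of $T'\times\{0\}$ into $S$. Its image contains $T'$, and $H^*$ is a collar of it.

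*Step 5. Openness of $\psi^*$.* Where $Q>0$, the variable $b$ makes $\psi^*$ a submersion.

Where $v\ne0$ and $q=0$, the map $(x,v,w)\mapsto(z,\xi(x),\delta)$ is a submersion. Every neighbourhood of such a point therefore covers a neighbourhood of the corresponding point of $\{q=0\}$, and hence of $(p,\delta)$ in $P_1$. Openness follows from (1) and (3).

It remains to consider a point $(x_0,0,w,b)$. The points of $Y$ near $x_0$ belong to $T'$ and are attained with $v=0$. Let $x'_\nu\in S\setminus Y$ tend to $x_0$. By (2) and (3), along a subsequence $x'_\nu=\Gamma(p_\nu,\delta_\nu,0)$, where $\delta_\nu>0$ and $(p_\nu,\delta_\nu)\to(p,0)\in P_1$. Lift this sequence by $\pi$ to a convergent sequence $(z_\nu,\xi(x(p_\nu)),\delta_\nu)$. For large $\nu$ put
$$\rho_\nu=\delta_\nu^{1/L'},\qquad v'_\nu=\rho_\nu(z_\nu-w),\qquad v_{0,\nu}=\sqrt{\rho_\nu-|v'_\nu|^2}.$$
The points $(x(p_\nu),v_\nu,w,b)$ tend to $(x_0,0,w,b)$ and are mapped to $x'_\nu$. Hence $\psi^*$ is open at this point too, q.e.d.

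THEOREM 4. *Let $U$ be connected, and let $\psi\colon M\to S$ be an exact Nash substitution with a collar. Then there is a rational substitution $\varphi\colon R^N\to S$ such that every $y\in R^N$ satisfies one of the following conditions:*

(i) *$\varphi(y)\in U$ and $\varphi$ is a submersion at $y$;*

(ii) *$y$ lies in the image of an analytic map $\iota$, defined on an open subset of $M$, with $\varphi\circ\iota=\psi$.*

*In particular, $\varphi$ is exact.*

Proof. The collar shows that $U$ is dense, so Lemma 3 applies. Normalize the collar. Then $d(H(y,s))\ge cs^\mu$ for $0\le s\le1$, with $c>0$ locally uniform in $y$.

Consider the triples $\omega=(\gamma,b,\lambda)$, where $\lambda\in R$ and $\gamma,b$ are polynomial paths in $R^n$ with $\deg\gamma\le\deg_tH$, $\deg b\le D_1$ and $b(1)=0$. Put
$$\Phi(\omega,t)=\gamma\Big(\frac t{1+t}\Big)-\gamma(1)+\kappa\Big(b\Big(\frac{t^\mu}{1+\lambda^2+t^\mu}\Big)\Big).$$
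Let $\Omega$ be the open semialgebraic set on which $t>0$, the argument of $\kappa$ lies in the open unit ball, and $\Phi\in U$. As $t\to\infty$, we have $\Phi\to0$ locally uniformly in $\omega$. So $(\omega,t)\in\Omega$ for large $t$, locally uniformly.

Now take $\gamma=H(y,\cdot)$, and let $b$ be the path of Lemma 3 for the point $\gamma(1)\in U$. For $t\ge t_0$ the difference $\gamma(t/(1+t))-\gamma(1)$ is so small that $\Phi\in U$, whatever $\lambda$ is. For $0<t\le t_0$,
$$\Phi=\gamma\big(t/(1+t)\big)+O(t^\mu/\lambda^2).$$
Hence $\{\omega\}\times(0,\infty)\subset\Omega$ for large $\lambda$, uniformly for all nearby $y$ and $b$ with $b(0)=\kappa^{-1}(H(y,1))$.

In the Nash manifold of triples $(y,b,\lambda)$ satisfying this last equation, let $P$ be the interior of the set where that inclusion holds. The projection $P\to M$ is a surjective submersion. Let $q$ be a presentation of $(P,\omega)$, with zero set $V$, and regard $\Phi$ and $\Omega$ as defined in the variables $(z,t)$. On $V$ we have $\Phi(z,0)=\psi(y)$.

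Let $\Delta(z,t)$ be the distance from $(z,t)$ to the complement of $\Omega$. By (F2),
$$t^m\le\langle z,t\rangle^{m'}\Delta(z,t)\qquad\text{on }V\times[0,\infty).$$
Apply Lemma 2 without parameters, and fix $k$ with $2^k\ge2m$. Again by (F2), there is a $j$ such that $(\mathcal N_k(z),t)\in\Omega$ for $t\ge\langle z\rangle^j$. Define
$$\varphi_0(z)=\Phi\big(\mathcal N_k(z),\ \langle z\rangle^L|q(z)|^2\big).$$

We show that, for large $L$, the argument of $\Phi$ lies in $\Omega$ whenever $z\notin V$. Put $t=\langle z\rangle^L|q(z)|^2$. We may assume that $t<\langle z\rangle^j$. Then $\varepsilon^2=t\langle z\rangle^{2a-L}\le1/4$, and Lemma 2 gives $z_*\in V$ with $|z_*-z|\le1$ and
$$|\mathcal N_k(z)-z_*|\le t^m\langle z\rangle^{m(2a-L)}<\Delta(z_*,t).$$
The last inequality holds for large $L$ because $\langle z_*,t\rangle$ is bounded by a power of $\langle z\rangle$ independent of $L$. Thus $\varphi_0$ is rational without real poles, maps $V$ onto $S$, and maps the complement of $V$ into $U$.

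By (F2) there is a function $\chi(z)=|q(z)|^{2i}\langle z\rangle^{-i'}\le d(\varphi_0(z))$. The non-negative polynomial $r(u,v)=(u^2v-u-1)^2+u^2$ has no critical points. So the map $\beta\colon R^{2n}\to R^n$ with components $1/(2n+r(u_l,v_l))$ is a submersion into the open unit ball. Put
$$\varphi(z,u,v)=\varphi_0(z)+\chi(z)\,\beta(u,v).$$
For $z\notin V$ condition (i) holds. For $z\in V$ condition (ii) holds, with $\iota$ given by a local section of the submersion $V\to M$ and with $u,v$ fixed. In both cases $\varphi$ is open at the point considered, q.e.d.

**5.** We can now state the main result.

THEOREM 5. *For a closed connected semialgebraic set $S\subset R^n$ with non-empty interior, the following conditions are equivalent:*

(a) *$S$ has an exact rational substitution $R^N\to S$ for some $N$;*

(b) *$S$ has an exact Nash substitution, defined on some Nash manifold;*

(c) *$S$ has property* (P);

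(d) *$S$ has property* (P′).

*If $S$ is compact, they are also equivalent to the existence of an exact analytic substitution, defined on some analytic manifold.*

Proof. The implications (a)⇒(b) and (c)⇒(d) are trivial. Theorem 2 gives (b)⇒(c), and Theorems 3 and 4 give (d)⇒(a). The last assertion follows from the compact case of Theorem 2, q.e.d.

COROLLARY 1. *A set $S$ as in Theorem 5 has an exact rational substitution in each of the following cases:*

1. *$S$ is convex;*
2. *$S=\{g_1\ge0,\dots,g_m\ge0\}$ with polynomial $g_i$, and at each $x\in S$ there is a vector $v$ with $\nabla g_i(x)\cdot v>0$ for all active $i$ (the Mangasarian–Fromovitz qualification).*

Proof. In both cases $U$ is dense. In case 1 we use segments. In case 2, for distinct $x',x''\in U$ near $x$, take
$$\gamma(s)=(1-s)x'+sx''+s(1-s)\,|x'-x''|\,v.$$
For active $i$ we have $g_i(\gamma(s))\ge s(1-s)\big(c|x'-x''|-C|x'-x''|^2\big)$ with $c>0$. So (P) holds with $D=2$, q.e.d.

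COROLLARY 2. *For $n=2$, a set $S$ as in Theorem 5 has an exact rational substitution if and only if every point of $S$ has arbitrarily small neighbourhoods whose intersections with $U$ are non-empty and connected.*

Proof. Necessity follows from (P) and the local conic structure of semialgebraic sets. For sufficiency, the preceding proof deals with the smooth boundary points. It remains to verify (P′) at finitely many points $x$.

Blow up points over $x$, at least once, until the total transform of an algebraic curve containing $\partial S$ has normal crossings along the fibre $E$ of $x$. Each point of $E$ has a coordinate box in which the projection to the plane is polynomial and $E$ is $\{uv=0\}$ or $\{u=0\}$. In a small box, each component of the preimage of $U$ is a quadrant, a half of the box, or the part of a half on one side of a transversal curve $v=v(u)$. Two of its points close to $E$ can be joined in it by at most four segments which are parallel to the axes and stay close to $E$.

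Cover $E$ by finitely many such boxes. Call two of these components adjacent if the closure of their intersection meets $E$. By hypothesis the resulting finite graph is connected. This gives (P′), q.e.d.

Under a stronger qualification, the conditions of second order are preserved as well.

COROLLARY 3. *Let $S=\{g_1\ge0,\dots,g_m\ge0\}$ be non-empty and connected, with polynomial $g_i$ whose active gradients are linearly independent at each point of $S$. Then there is an exact rational substitution $\varphi$ with the following property. If $f\in C^2$ and $f\circ\varphi$ has zero gradient and positive semidefinite Hessian at $y$, then $\varphi(y)$ is a Karush–Kuhn–Tucker point at which the Hessian of the Lagrangian is positive semidefinite on the tangent space of the active constraints.*

Proof. The interior $U$ is connected by the proof of Corollary 1. Apply Theorem 4 to
$$M=\{(x,l,v):\ g_i(x)=l_i^2\text{ for all }i,\ \ \nabla g_i(x)\cdot v>0\text{ whenever }l_i=0\},$$
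with $\psi=x$ and $H=x+tv$. In case (i) the assertion is clear. In case (ii), $f\circ\psi$ satisfies the same two conditions as $f\circ\varphi$, and the usual calculation for squared slack variables applies (see [4]). Complete the active $g_i$ to local coordinates $(g,u)$. Then $f\circ\psi=f(l^2,u)$, so $\partial_uf=0$, $\partial f/\partial g_i\ge0$, and $\partial_u^2f$ is positive semidefinite, q.e.d.

These are existence results. We have not estimated $N$ or the degree of $\varphi$, and we make no claim of numerical efficiency. Affine equality constraints can be eliminated beforehand, but other sets without interior points are not covered. In Theorem 5 "rational" cannot be replaced by "polynomial", since a bounded polynomial map is constant.

**References**

[1] D. D. Morrison, *Optimization by least squares*, SIAM J. Numer. Anal. 5 (1968), p. 83-88.

[2] S. Grzegórski and H. Popławska, *On a method of optimization*, Zastosowania Matematyki 14 (1974), no. 3.

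[3] M. J. Box, *A comparison of several current optimization methods, and the use of transformations in constrained problems*, Computer J. 9 (1966), p. 67-77.

[4] E. Levin, J. Kileel and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Programming 209 (2025), p. 63-111.

[5] J. F. Fernando, J. M. Gamboa and C. Ueno, *On convex polyhedra as regular images of $R^n$*, Proc. London Math. Soc. 103 (2011), p. 847-878.

[6] J. F. Fernando, *On Nash images of Euclidean spaces*, Adv. Math. 331 (2018), p. 627-719.

[7] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin 1998.

[8] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II*, Ann. of Math. 79 (1964), p. 109-326.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), p. 497-540.

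[10] J. F. Fernando and C. Ueno, *On polynomial images of a closed ball*, arXiv:2401.12579.

[11] M. Lejeune-Jalabert, *Arcs analytiques et résolution minimale des singularités des surfaces quasi-homogènes*, Lecture Notes in Math. 777, Springer, Berlin 1980, p. 303-336.

**SUMMARY**

Let $S\subset R^n$ be a closed connected semialgebraic set with interior points. Minimization over $S$ can be turned into unconstrained minimization by one rational substitution, with no false local minimum for any continuous objective, exactly when the interior is dense and is locally connected, at every point of $S$, by polynomial paths of uniformly bounded degree. For compact $S$, analytic substitutions achieve no more than rational ones.
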